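# Positive Weights in Kernel and Least-Squares Quadrature: Sharp Sample Sizes for Random Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel (Bayesian) quadrature and least-squares quadrature estimate an integral by a weighted sum whose weights solve a linear system. Nothing in this system forces the weights to be positive. In effective dimension $d$, order $d\log d$ random nodes make the system well conditioned, but existing guarantees of positivity need at least $d^2$ nodes. In this paper, we determine how many nodes are needed. We show that order $d\log d$ nodes suffice for every invariant kernel or function space on a homogeneous domain, with no dependence on the ambient dimension. Without symmetry, the worst-case sample size has order $d^{3/2}$, and it drops to $d^{5/4}$ for least squares with constant leverage. All three orders are sharp. We also treat noise-free Bayesian quadrature on high-dimensional spheres, where the weights are positive at all polynomial sample sizes outside a sequence of narrow windows.

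## 1 Introduction

A common way to improve on Monte Carlo integration is to keep the random nodes $x_1,\dots,x_n$ and replace the weights $1/n$ by better ones. Kernel quadrature minimizes the worst-case error over a reproducing kernel Hilbert space (RKHS), and its output is also the posterior mean of the integral under a Gaussian process prior [2, 5]. Least-squares quadrature, also known as the method of control variates [22], fixes a function space $V$ and solves

$$
\min_{w\in\mathbb R^n}|w|\quad\text{s.t.}\quad \sum_i w_i\varphi(x_i)=\int\varphi\,d\mu\ \text{ for all }\varphi\in V. \tag{1}
$$

Both methods can return negative weights. This matters because a signed rule can amplify errors in the integrand, can assign a negative integral to a positive function, and cannot be used as a weighted sample [13, 16]. One can impose $w\ge0$, at the price of losing the closed form. It is natural to ask when this constraint is inactive, so that the constrained and unconstrained rules are identical.

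Migliorati and Nobile [18] studied this question for least squares. They showed that the rule is stable and accurate once $n$ is linear in $\dim V$ up to a logarithm, and that its weights are positive under a condition that is at least quadratic in $\dim V$. To our knowledge, the gap between these two sample sizes has remained open. Less is known for Bayesian quadrature, where the positivity theorem of Karvonen, Kanagawa and Särkkä [16] concerns locally optimal nodes in one dimension.

### 1.1 Contributions

We work with independent nodes. Our bounds involve the effective dimension $d$, defined as the largest leverage, and a Lebesgue constant $\Lambda\le\sqrt d$.

**Positivity for regularized and least-squares rules.** In Section 3.2 we show that all weights are positive, and close to their population values, once $n\gtrsim d(\log d+\Lambda)$. For least squares with constant leverage, $\Lambda$ can be replaced by $\sqrt\Lambda$. On homogeneous domains it can be dropped.

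**Positivity without regularization.** In Section 3.3 we consider rotation-invariant kernels on the unit sphere of $\mathbb R^D$, including the Gaussian and Laplace kernels with any bandwidth. For each integer $q\ge0$, the noise-free Bayesian weights are positive when $D^q\log D\ll n\ll D^{q+1}/\log D$.

**Matching lower bounds.** In Section 3.4 we show that none of the terms $d\log d$, $d\Lambda$ and $d\sqrt\Lambda$ can be improved.

### 1.2 Related Work

Two lines of work are relevant.

**Positive quadrature.** The closest result is that of [18], which builds on optimally weighted least squares [8]. Glaubitz [12] proves that least-squares weights on equidistributed nodes are eventually positive. Bělík, Narayan and Turnage [3] give nonnegativity and stability guarantees for randomized least-squares rules for general linear functionals. Other papers construct accurate positive rules from random nodes [13, 19]. Our question concerns the signs of the standard weights, which is different from the existence of a positive rule. In our main lower bounds the nodes do carry a positive exact rule, and least squares fails to find it.

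**Signs and bias in random linear systems.** Hsu, Muthukumar and Xu [15] use a leave-one-out identity to test the signs of the coefficients of an interpolant. Kaushik, McRae, Davenport and Muthukumar [17] apply this test to kernel classifiers, splitting the Gram matrix into a leading part and a residual close to a multiple of the identity. We use the same identity, and in Section 4.4 the same splitting, which for spheres appears in [11]. Related quantities arise as dual certificates in sparse recovery. There, moment computations specific to Fourier characters give nearly linear sample sizes [6, 23], and the exponent $3/2$ appears as an upper bound for general features [21]. The order $d/n$ bias of least squares and of inverse sample covariances is also known [7, 9, 20], and it is the mechanism behind our $d^{3/2}$ lower bound. Our main new tool is Proposition 1, which controls the fluctuations of the weights at $n\asymp d\log d$ without independence or algebraic structure in the features.

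## 2 Background and setup

### 2.1 Notation

Let $(X,\mu)$ be a probability space, and let $x_1,\dots,x_n$ be i.i.d. from $\mu$, with $n\ge3$. We put $L=\log n$. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L_2(\mu)$ norm, and $\|\cdot\|_\infty$ for the supremum over $X$. Hilbert spaces are separable and random functions are jointly measurable. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

The goal is to approximate $\int\varphi g\,d\mu$ by $\sum_iw_i\varphi(x_i)$, where $g$ is a bounded function. The main case is $g\equiv1$. Other choices of $g$ allow for importance sampling.

### 2.2 Kernel quadrature

Let $k$ be a bounded kernel with RKHS $\mathcal H$, integral operator $T$ on $L_2(\mu)$, and Gram matrix $K=(k(x_i,x_j))_{ij}$. Write $k_x=k(x,\cdot)$. For $\lambda\ge0$, the **kernel quadrature** weights minimize

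$$\Big\|Tg-\sum_iw_ik_{x_i}\Big\|_{\mathcal H}^2+n\lambda|w|^2.$$

They are given by

$$w=(K+n\lambda I)^{-1}\big(Tg(x_i)\big)_{i\le n}. \tag{2}$$

The case $\lambda=0$ is noise-free Bayesian quadrature.

### 2.3 Least-squares quadrature

Let $V\subset L_2(\mu)$ be a finite-dimensional space of bounded functions. The **least-squares** weights solve (1) with $g\,d\mu$ in place of $d\mu$. We use them only when the Gram matrix of $V$ at the nodes is invertible.

## 3 Main results

We first put the least-squares and regularized rules in a common form and state our theorem for them. We then turn to the noise-free rule and to lower bounds.

### 3.1 Feature model

Let $u$ map $X$ into a Hilbert space, which we take to be the closed span of its values. Assume that for some $d\ge1$,

$$\Sigma:=\int u\otimes u\,d\mu\preceq I,\qquad \sup_x|u(x)|^2\le d.$$

With $u_i=u(x_i)$ and $\bar u=\int gu\,d\mu$, define

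$$G=I-\Sigma+\frac1n\sum_iu_i\otimes u_i,\qquad w_i=\frac1n\langle u_i,G^{-1}\bar u\rangle. \tag{3}$$

Let $S$ be the integral operator with kernel $\langle u(x),u(y)\rangle$. Its **Lebesgue constant** is

$$\Lambda=\sup_x\int|\langle u(x),u(y)\rangle|\,d\mu(y).$$

The Cauchy–Schwarz inequality gives $\Lambda\le\sqrt d$. The model covers both rules.

- **Least squares.** Let the coordinates of $u$ be an orthonormal basis of $V$. Then $\Sigma=I$, the operator $S$ is the projection onto $V$, and (3) gives the least-squares weights.
- **Kernel quadrature with $\lambda>0$.** Let $u(x)=(\int k_y\otimes k_y\,d\mu(y)+\lambda I)^{-1/2}k_x$. Then $S=T(T+\lambda I)^{-1}$, and (3) equals (2) by the push-through identity.

We single out two kinds of structure.

1. The model is **homogeneous** if $g\equiv1$ and a group of $\mu$-preserving bijections acts transitively on $X$ and preserves $\langle u(x),u(y)\rangle$. It is enough that the group preserves $k$ or $V$. Examples include translation-invariant kernels on tori and Boolean cubes, rotation-invariant kernels on spheres, and trigonometric polynomials with any frequency set.
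2. The model has **constant leverage** if it is a least-squares model with $|u(x)|^2=d=\dim V$ for all $x$.

### 3.2 General conditions for positivity

**Theorem 1 (Regularized and least-squares rules).** *In the model of Section 3.1, let $\beta$ be any applicable value among*

$$
\beta=\begin{cases}\Lambda d/n&\text{in general},\\ \Lambda(d/n)^2&\text{with constant leverage},\\ 0&\text{in the homogeneous case}.\end{cases}
$$

*If $\sqrt{dL/n}+\beta\le c$, then with probability at least $1-1/n$ the operator $G$ is invertible and*

$$\max_i|nw_i-Sg(x_i)|\lesssim\Big(\sqrt{\frac{dL}{n}}+\beta\Big)\max\big(\|g\|_\infty,\|Sg\|_\infty\big).$$

The following consequence is immediate.

**Corollary 1 (Positive weights).** *Let $g\equiv1$ and $1/2\le S1\le2$. With probability at least $1-1/n$, all weights are positive under the corresponding condition below.*

| Model | Sufficient condition | Sufficient for every $\Lambda$ |
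|---|---|---|
| General | $n\ge Cd(\log 2d+\Lambda)$ | $n\ge Cd^{3/2}$ |
| Constant leverage | $n\ge Cd(\log 2d+\sqrt\Lambda)$ | $n\ge Cd^{5/4}$ |
| Homogeneous | $n\ge Cd\log 2d$ | $n\ge Cd\log 2d$ |

The assumption on $S1$ holds for least squares whenever $1\in V$, and for a homogeneous kernel whenever $\lambda\le\iint k\,d\mu\,d\mu$. The last row has the same order as the sample size used in [2, 18] to guarantee accuracy.

#### 3.2.1 Implications for importance sampling and Sobolev kernels

We give two applications without symmetry. Both are proved in Appendix B.

The first concerns the weighted rule of [18]. Let $1\in V$ and $d=\dim V$, and let $\mathcal K(x)$ be the sum of the squares of an orthonormal basis of $V$. This rule draws nodes from $(\mathcal K/d)\,d\mu$ and integrates the least-squares fit computed with observation weights $d/\mathcal K(x_i)$.

**Corollary 2 (Optimally weighted least squares).** *Let $\varrho=\sup\mathcal K/\inf\mathcal K$. The weights of this rule are positive with probability at least $1-1/n$ if*

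$$n\ge C\big(\varrho\, d\log n+\varrho^{1/4}d^{5/4}\big).$$

**Corollary 3 (Sobolev kernels).** *Let $\mathcal H$ be the Sobolev space of integer order $s>D/2$ on the torus $\mathbb T^D$, with its standard norm. Let $\mu$ have a density bounded above and away from zero, and let $g\equiv1$. The weights (2) are positive with probability at least $1-1/n$ if*

$$C'(\log n/n)^{2s/D}\le\lambda\le c',$$

*where $c',C'>0$ depend only on $s$, $D$ and the bounds on the density.*

### 3.3 Noise-free Bayesian quadrature in high dimension

Let $\mu$ be uniform on the unit sphere of $\mathbb R^D$, with $D\ge3$. Every continuous rotation-invariant kernel has the form

$$k(x,y)=\sum_{j\ge0}b_jP_j(\langle x,y\rangle),\qquad b_j\ge0,\quad\sum_jb_j<\infty,$$

where $P_j$ is the Gegenbauer polynomial of degree $j$, normalized by $P_j(1)=1$. Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$.

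**Theorem 2 (Noise-free weights).** *Let $\lambda=0$, $g\equiv1$ and $q\ge0$. Suppose that $b_0>0$ and $\sum_{j>q}b_j>0$. Put $p=N_0+\dots+N_q$ and*

$$v=\frac pn+\frac n{N_{q+1}}+\frac{L^2}D.$$

*If $vL\le c$, then with probability at least $1-1/n$ the matrix $K$ is invertible, all weights are positive, and*

$$\max_iw_i\le\big(1+C\sqrt{vL}\big)\min_iw_i.$$

The constants do not depend on the kernel. For fixed $q$, the numbers $p$ and $N_{q+1}$ have orders $D^q$ and $D^{q+1}$, which gives the range stated in Section 1.1.

Some sample sizes must be excluded from such a statement. To see this, let $q\ge1$ and $p\le n\le3p/2$. Wagner and Welzl [25] show that $n$ i.i.d. points from an absolutely continuous law on $\mathbb R^{p-1}$ contain the origin in their convex hull with probability at most $\mathbb P(\mathrm{Bin}(n-1,1/2)\ge p-1)$. This bound tends to zero as $p\to\infty$. By smoothing, it also applies to the vectors of harmonics of degrees $1,\dots,q$ at the nodes, since any $p-1$ of these vectors are almost surely linearly independent.

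Thus, with high probability, the nodes carry a rule that is exact in degree $q$, but no nonnegative one. Now take all $b_j>0$ and let $b_0=\dots=b_q\to\infty$. Optimality forces the errors of the Bayesian rule on polynomials of degree at most $q$ to zero. By compactness, the rule eventually has a negative weight.

### 3.4 Sharpness

**Theorem 3 (Lower bounds).** *Let $g\equiv1$.*

1. *Let $V$ be the trigonometric polynomials of degree at most $(d-1)/2$ on the circle, with uniform $\mu$. If $n\le cd\log d$, then with probability tending to one as $d\to\infty$, no nonnegative rule on the nodes is exact on $V$.*
2. *For all integers $J\ge2$ and $M\ge1$ there is a least-squares model with $1\in V$, $d\asymp\dim V\asymp JM$ and $\Lambda\lesssim\sqrt J$ that has the following property. If $Cd\log d\le n\le cdJ^{1/2}$, then some weight is negative with probability tending to one as $J\to\infty$, uniformly in $M$ and $n$.*
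3. *The same holds for a model with constant leverage, in the range $Cd\log d\le n\le cdJ^{1/4}$.*

Taking $M=1$ shows that the exponents $3/2$ and $5/4$ are exact. Varying $M$ shows that the dependence on $\Lambda$ is also sharp. Since $\varrho=1$ in part 3, the exponent $5/4$ is exact for the rule of [18] as well.

## 4 Proofs of main theorems

The standard concentration inequalities used below are stated in Appendix A.

### 4.1 Overview of analysis

In (3) we have $nw_i=f(x_i)$, where $f(x)=\langle u(x),G^{-1}\bar u\rangle$. We only need to control this function at the nodes. Let $f_i$ be its counterpart computed without $x_i$, and let $\bar f=\mathbb Ef$, after a truncation described in Section 4.3. Then

$$
nw_i-Sg(x_i)=\underbrace{f(x_i)-f_i(x_i)}_{\text{self-influence}}+\underbrace{f_i(x_i)-\bar f(x_i)}_{\text{fluctuation}}+\underbrace{\bar f(x_i)-Sg(x_i)}_{\text{bias}}. \tag{4}
$$

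The fluctuation is the main difficulty. The influence of $x_i$ on $f$ is proportional to $f_i(x_i)$, which is the quantity we want to bound. The next proposition resolves this circularity.

**Proposition 1.** *Let $f:X\to\mathbb R$ be determined by $x_1,\dots,x_n$, and let $f_i:X\to\mathbb R$ be determined by the nodes other than $x_i$. Suppose that all these functions are bounded in absolute value by $n^2$, and let $1/n\le\varepsilon\le c$. Suppose that for every $x\in X$ there are random variables $a_i(x)$ with the following properties.*

- **(P1)** *$0\le a_i(x)\le\varepsilon/L$ and $\mathbb E[a_i(x)^2\mid(x_j)_{j\ne i}]\le\varepsilon^2/(nL)$.*
- **(P2)** *With probability at least $1-n^{-25}$, we have $\sum_ia_i(x)^2\le\varepsilon^2/L$ and $|f(x)-f_i(x)|\le a_i(x)|f_i(x_i)|$ for all $i$.*

*Put $\bar f=\mathbb Ef$ and $m=1+\|\bar f\|_\infty$. Then, with probability at least $1-2n^{-2}$,*

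$$\max_i|f_i(x_i)-\bar f(x_i)|\lesssim\varepsilon m. \tag{5}$$

*Moreover, for every $x$,*

$$\operatorname{Var}f(x)\le\sum_i\mathbb E\big(f(x)-f_i(x)\big)^2\lesssim\varepsilon^2m^2/L. \tag{6}$$

### 4.2 Fluctuation error

*Proof of Proposition 1.* **Step 1: Test points.** Draw $n^{11}$ further independent points $z_t$ from $\mu$, and set

$$U=\max_t|f(z_t)-\bar f(z_t)|,\qquad U_i=\max_t|f_i(z_t)-\bar f(z_t)|.$$

Let $\Omega$ be the event that the inequalities of (P2) hold at every $z_t$, and that $|f_i(x_i)-\bar f(x_i)|\le U_i$ for every $i$. Given the other nodes, $x_i$ and the test points are exchangeable. Hence

$$\mathbb P(\Omega^c)\le n^{11}n^{-25}+n\cdot n^{-11}\le\delta:=2n^{-10}.$$

By Fubini's theorem, we can fix deterministic test points for which $\mathbb P(\Omega^c)\le\delta$.

Write $Y=m+U$ and $Y_i=m+U_i$. These variables are at most $4n^2$, and $Y_i$ does not depend on $x_i$. On $\Omega$,

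$$|f_i(x_i)|\le Y_i,\qquad |U-U_i|\le\frac\varepsilon LY_i,\qquad\text{and hence}\qquad Y_i\le2Y. \tag{7}$$

In particular, $\mathbb EY_i^2\lesssim\mathbb EY^2$.

**Step 2: A second-moment bound.** Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$. Fix a test point $z$ and put $\Delta_i=f(z)-f_i(z)$. Since $\mathbb E_if_i(z)=\mathbb E_{i-1}f_i(z)$, we have the martingale expansion

$$f(z)-\bar f(z)=\sum_i\xi_i,\qquad \xi_i=\mathbb E_i\Delta_i-\mathbb E_{i-1}\Delta_i.$$

By (7), $|\Delta_i|$ is bounded both by $a_i(z)Y_i+2n^2\mathbf 1_{\Omega^c}$ and by $H:=2(\varepsilon/L)Y+2n^2\mathbf 1_{\Omega^c}$. Using (P1), we obtain

$$
\sum_i\mathbb E_{i-1}\xi_i^2\le B_1:=\sum_i\mathbb E_{i-1}\Big[\frac{2\varepsilon^2Y_i^2}{nL}+8n^4\mathbf 1_{\Omega^c}\Big],\qquad \max_i|\xi_i|\le B_2:=2\max_{0\le j\le n}\mathbb E_jH.
$$

Neither bound depends on $z$. Put $\Gamma=100(\sqrt{LB_1}+LB_2)$. Doob's $L_2$ inequality gives

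$$\mathbb E\Gamma^2\lesssim\varepsilon^2\,\mathbb EY^2+L^2n^5\delta\lesssim\varepsilon^2\,\mathbb EY^2.$$

For any fixed $\tau>0$, the event $\Gamma\le\tau$ implies $B_1\le\tau^2/(10^4L)$ and $B_2\le\tau/(100L)$. Lemma 2 and a union bound over the test points therefore give

$$\mathbb P(U>\tau)\le\mathbb P(\Gamma>\tau)+2n^{11}n^{-25}.$$

Integrating against $2\tau\,d\tau$ over $[0,2n^2]$ yields $\mathbb EU^2\lesssim\varepsilon^2(m^2+\mathbb EU^2)$. For small $\varepsilon$ we can absorb the last term, so

$$\mathbb EU^2\lesssim\varepsilon^2m^2,\qquad \mathbb EY_i^2\lesssim m^2. \tag{8}$$

For any fixed $x$, we have $|f(x)-f_i(x)|\le a_i(x)Y_i$ outside an event of probability $\delta+n^{-25}$. Together with (P1) and (8), this gives the second inequality in (6). The first is the Efron–Stein inequality.

**Step 3: High probability.** Let $W=\min\{1,U/(C_1\varepsilon m)\}$. By (8), we can choose the constant $C_1\ge64$ so that $\mathbb EW\le1/4$. We then take $c\le1/C_1$. A superscript $(i)$ will indicate that $x_i$ has been replaced by an independent copy. This replacement does not change $f_i$ or $Y_i$.

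Let $z$ be a test point attaining $U$. On $\Omega\cap\Omega^{(i)}$,

$$U-U^{(i)}\le|f(z)-f^{(i)}(z)|\le\big(a_i(z)+a_i^{(i)}(z)\big)Y_i.$$

If also $W^{(i)}<W$, then $U^{(i)}<m$, and (7) for the modified sample gives $Y_i\le4m$. So on $\Omega\cap\Omega^{(i)}$,

$$(W-W^{(i)})_+\le\frac{4\big(a_i(z)+a_i^{(i)}(z)\big)}{C_1\varepsilon}.$$

The point $z$ depends only on the original sample. We bound $\sum_ia_i(z)^2$ using $\Omega$, and the conditional mean of $\sum_ia_i^{(i)}(z)^2$ using (P1). This gives

$$\mathbb E\Big[\sum_i(W-W^{(i)})_+^2\,\Big|\,x_1,\dots,x_n\Big]\le\frac{64}{C_1^2L}+\Xi,\qquad \Xi\ge0,\quad\mathbb E\Xi\le2n\delta.$$

For $0<\theta\le4L$ we have $1\le e^{\theta W}\le n^4$. Lemma 3 therefore yields

$$\operatorname{Ent}(e^{\theta W})\le\theta^2\Big(\frac{64}{C_1^2L}+2n^5\delta\Big)\mathbb Ee^{\theta W}\le\frac{\theta^2}{16L}\,\mathbb Ee^{\theta W}.$$

Equivalently, the derivative of $\theta^{-1}\log\mathbb Ee^{\theta W}$ is at most $1/(16L)$. Integrating gives $\log\mathbb Ee^{4LW}\le4L\,\mathbb EW+L\le2L$, and so $\mathbb P(W=1)\le n^{-2}$. On $\Omega\cap\{W<1\}$, (7) gives $U_i\lesssim\varepsilon m$ for all $i$. This proves (5). $\square$

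### 4.3 Bias error

*Proof of Theorem 1.* By scaling, assume that $\max(\|g\|_\infty,\|Sg\|_\infty)\le1$. Then $|\bar u|\le1$. Put $a=d/n$ and $G_i=G-u_i\otimes u_i/n$, and define

$$f(x)=\langle u(x),G^{-1}\bar u\rangle,\qquad f_i(x)=\langle u(x),G_i^{-1}\bar u\rangle,\qquad h_i(x)=\tfrac1n\langle u(x),G_i^{-1}u(x)\rangle.$$

We set $f=0$ when $\|G-I\|>1/2$, and $f_i=h_i=0$ when $\|G_i-I\|>1/2$. Thus $|f|,|f_i|\le2\sqrt d$ and $0\le h_i\le2a$.

By Lemma 4, the event $\mathcal G=\{\|G-I\|\le1/4\}$ has probability at least $1-n^{-40}$. On $\mathcal G$ no truncation occurs, and the Sherman–Morrison formula gives

$$
f=f_i-f_i(x_i)\,\ell_i,\qquad nw_i=\frac{f_i(x_i)}{1+h_i(x_i)}, \tag{9}
$$

where

$$\ell_i(x)=\frac{\langle u(x),G^{-1}u_i\rangle}n=\frac{\langle u(x),G_i^{-1}u_i\rangle}{n(1+h_i(x_i))}.$$

Take $a_i(x)=|\ell_i(x)|\mathbf 1_{\mathcal G}$. The first formula for $\ell_i$, together with $n^{-1}\sum_iu_i\otimes u_i\preceq G$, gives $a_i(x)\le2a$ and $\sum_ia_i(x)^2\le2a$. The second formula, together with $\Sigma\preceq I$, gives $\mathbb E[a_i(x)^2\mid(x_j)_{j\ne i}]\le4a/n$.

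Proposition 1 thus applies with $\varepsilon=2\sqrt{aL}$. By (6) and exchangeability, for every $y$,

$$\mathbb E(f(y)-f_1(y))^2\lesssim\frac{m^2d}{n^2},\qquad\operatorname{Var}f_1(y)\lesssim m^2a,\qquad \mathbb Ef_1(y)^2\lesssim m^2. \tag{10}$$

It remains to locate $\bar f$. On $\mathcal G$, pairing the identity $G(G^{-1}\bar u)=\bar u$ with $u(x)$ gives

$$f(x)-Sf(x)+\frac1n\sum_i\langle u(x),u_i\rangle\frac{f_i(x_i)}{1+h_i(x_i)}=Sg(x).$$

Off $\mathcal G$, both sides are $O(d^{3/2})$. We take expectations and use the independence of $x_i$ from $(f_i,h_i)$. Uniformly on $X$,

$$\bar f-Sg=S(\bar f-\omega)+O(n^{-20}),\qquad\omega(y):=\mathbb E\frac{f_1(y)}{1+h_1(y)}. \tag{11}$$

**General case.** From (10) and $h_1\le2a$ we get $\|\bar f-\omega\|_\infty\lesssim ma$. Hence $\|S(\bar f-\omega)\|_\infty\lesssim m\Lambda a$.

**Homogeneous case.** Each group element induces an orthogonal map of the feature space that commutes with $\Sigma$ and fixes $\bar u$. So the laws of $f(y)$ and $(f_1(y),h_1(y))$ do not depend on $y$. Hence $\bar f-\omega$ is constant. The function $S1$ is also constant and is at most one, so $\|S(\bar f-\omega)\|_\infty\lesssim ma$.

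**Constant leverage.** Fix $y$, and put $u=u(y)$, $E=G_1-I$ and $\zeta=h_1(y)-a$. When $\|E\|\le1/2$,

$$n\zeta=-\langle Eu,G_1^{-1}u\rangle=-\langle u,Eu\rangle+\langle Eu,G_1^{-1}Eu\rangle.$$

Independence of the nodes gives $\mathbb EE=-I/n$ and $\mathbb E|Eu|^2\le2d^2/n$. The event $\|E\|>1/2$ has probability at most $n^{-40}$ and contributes negligibly. The first expression therefore gives $\mathbb E\zeta^2\lesssim a^3$, and the second gives $|\mathbb E\zeta|\lesssim a^2$.

Let $\psi=(1+h_1(y))^{-1}-(1+a)^{-1}$. Then $|\psi|\le|\zeta|$ and $|\mathbb E\psi|\lesssim|\mathbb E\zeta|+\mathbb E\zeta^2\lesssim a^2$. By (10) and the Cauchy–Schwarz inequality,

$$\omega(y)=\frac{\mathbb Ef_1(y)}{1+a}+\mathbb Ef_1(y)\,\mathbb E\psi+\operatorname{Cov}(f_1(y),\psi)=\frac{\bar f(y)}{1+a}+O\Big(ma^2+\frac{m\sqrt d}n\Big).$$

Since $S\bar f=\bar f$ and $\Lambda\le\sqrt d$, it follows that $\|S(\bar f-\omega)\|_\infty\lesssim m(a+\Lambda a^2)$.

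In all three cases, (11) gives $\|\bar f-Sg\|_\infty\lesssim m(a+\beta)$. Thus $m\le2+Cm(a+\beta)$, and so $m\le4$. Combining this with (4), (5) and (9) proves the theorem. $\square$

### 4.4 Proof for noise-free weights

Write $k=k^0+\kappa$, where $k^0$ contains the degrees at most $q$. Scaling $k$ does not change the weights, so we assume that $\kappa(x,x)=1$.

We use three standard facts about spherical harmonics [1]. The numbers $N_j$ increase with $j$. The eigenvalue of $T$ in degree $j$ is $b_j/N_j$. Finally, $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$. These facts imply

$$
\int\kappa(x,y)^2d\mu(y)\le\frac1{N_{q+1}},\qquad\|\varphi\|_2^2\le\frac{\|\varphi\|_{\mathcal H}^2}{N_{q+1}},\qquad\kappa(x,y)^2\le\langle x,y\rangle^2+\frac1{D-1}, \tag{12}
$$

where $\varphi$ is any function in the RKHS of $\kappa$.

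For $A\subseteq[n]$, put $R_A=(\kappa(x_i,x_j))_{i,j\in A}$ and $\rho_A(x)=(\kappa(x,x_j))_{j\in A}$. Call $A$ *regular* if $\|R_A-I\|\le1/2$ and

$$\frac1n\sum_{j\in A}\varphi(x_j)^2\ge\frac12\|\varphi\|_2^2\quad\text{for all polynomials }\varphi\text{ of degree at most }q.$$

Call $x$ *typical* for $A$ if $|\rho_A(x)|^2\le C_2v$, where $C_2$ is a large constant. For regular $A$, let $\ell^A(x)$ minimize $\|k_x-\sum_{j\in A}\ell_jk_{x_j}\|_{\mathcal H}$, and let $e_x$ be the residual. The posterior covariance is $k_A(x,y)=\langle e_x,e_y\rangle_{\mathcal H}=e_x(y)$.

**Lemma 1.** *Let $A$ be regular. Then $|k_A|\lesssim1$ everywhere. If $x$ is typical for $A$, then*

$$|\ell^A(x)|^2\lesssim v,\qquad\int k_A(x,y)^2d\mu(y)\lesssim v/n.$$

*If $x$ and $y$ are both typical, then $|k_A(x,y)-\kappa(x,y)|\lesssim v$.*

*Proof.* We drop the index $A$ from $R$, $\rho$ and $\ell$. The squared objective equals

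$$\Big\|k^0_x-\sum_j\ell_jk^0_{x_j}\Big\|_{\mathcal H}^2+1-2\langle\ell,\rho(x)\rangle+\ell^\top R\,\ell.$$

By regularity, there is a vector $\ell^*$ with $|\ell^*|^2\le2p/n$ such that $\sum_j\ell_j^*\varphi(x_j)=\varphi(x)$ for all polynomials $\varphi$ of degree at most $q$. At $\ell^*$ the first term vanishes. We also have $|\rho(x)|^2\le\|R\|\le3/2$. Hence $k_A(x,x)\lesssim1$, which proves the first claim.

Split $e_x=e_x^0+e_x^1$ into its parts of degree at most $q$ and above $q$. For typical $x$, comparing the minimizer with $\ell^*$ gives

$$\|e_x^0\|_{\mathcal H}^2+|\ell(x)|^2\lesssim|\ell^*|^2+|\rho(x)|^2\lesssim v.$$

The last claim follows from this bound and the expansion

$$k_A(x,y)-\kappa(x,y)=\langle e_x^0,e_y^0\rangle_{\mathcal H}-\langle\ell(x),\rho(y)\rangle-\langle\ell(y),\rho(x)\rangle+\ell(x)^\top R\,\ell(y).$$

For the integral, (12) gives $\|e_x^1\|_2^2\lesssim1/N_{q+1}\le v/n$. Since $e_x$ vanishes at the nodes of $A$, regularity gives

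$$\|e_x^0\|_2^2\le\frac2n\sum_je_x^1(x_j)^2=\frac2n|\rho(x)-R\,\ell(x)|^2\lesssim\frac vn.\qquad\square$$

*Proof of Theorem 2.* Write $-i$ for $[n]\setminus\{i\}$ and put $\eta=C\sqrt{L/D}$. For fixed $x$, let $\mathcal G_x$ be the event on which all of the following hold:

- $[n]$ and all the sets $-i$ are regular;
- $x$ is typical for $[n]$, and each $x_i$ is typical for $-i$;
- $|\kappa(x,x_i)|\le\eta$ for all $i$.

We first show that $\mathbb P(\mathcal G_x)\ge1-n^{-25}$. The tail bound $\mathbb P(|\langle x,x_j\rangle|>t)\le2e^{-Dt^2/2}$ and (12) give $|\kappa(x,x_j)|\le\eta$ with probability at least $1-n^{-40}$. Bernstein's inequality, applied to the variables $\kappa(x,x_j)^2$ truncated at $\eta^2$, then gives

$$|\rho_{[n]}(x)|^2\lesssim n/N_{q+1}+\eta^2L\lesssim v$$

with probability at least $1-n^{-35}$. Conditioning on $x_i$ gives the same bound for $\rho_{-i}(x_i)$. The polynomial inequality in the definition of regularity follows from the event $\mathcal G$ of Section 4.3, with $d=p$.

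It remains to bound $Z=R_{[n]}-I$. We use a standard decoupling argument, as in [24]. Label the nodes by distinct vectors in $\mathbb F_2^t$, with $2^t\le2n$. Each linear functional on this space defines a bipartition $(A,A^c)$, and each pair of nodes is separated by exactly half of these bipartitions. Averaging gives $\|Z\|\le2\max_A\|Z_{A,A^c}\|$.

Given the nodes in $A^c$, the rows of $Z_{A,A^c}$ are i.i.d. By (12), their second-moment matrix is at most $R_{A^c}/N_{q+1}$. Replace every row of squared norm above $C_2v$ by zero, which changes nothing when all nodes are typical. Lemma 4 and a union bound over $A$ give

$$\|Z\|^2\lesssim v(1+\|Z\|)+vL$$

with probability at least $1-n^{-30}$. This implies $\|Z\|\le1/2$, and the bound on $\mathbb P(\mathcal G_x)$ follows.

Next, write $K=b_0\mathbf 1\mathbf 1^\top+K'$. When $[n]$ is regular, $K'\succeq I/2$ and

$$w=b_0K^{-1}\mathbf 1=\frac{b_0\,K'^{-1}\mathbf 1}{1+b_0\mathbf 1^\top K'^{-1}\mathbf 1}.$$

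Changing $b_0$ only multiplies $w$ by a positive number, so we may assume that $b_0=1$.

Define

$$f(x)=n\int k_{[n]}(x,y)\,d\mu(y),\qquad f_i(x)=n\int k_{-i}(x,y)\,d\mu(y),$$

setting each to zero when its index set is not regular. By Lemma 1 these functions are $O(n)$. On $\mathcal G_x$, adding one node gives

$$\ell_i^{[n]}(x)=\frac{k_{-i}(x,x_i)}{k_{-i}(x_i,x_i)},\qquad k_{[n]}(x,y)=k_{-i}(x,y)-\ell_i^{[n]}(x)\,k_{-i}(x_i,y).$$

Since $w_i=\int\ell_i^{[n]}d\mu$, we obtain

$$f=f_i-f_i(x_i)\,\ell_i^{[n]},\qquad nw_i=\frac{f_i(x_i)}{k_{-i}(x_i,x_i)}=\frac{f_i(x_i)}{1+O(v)}. \tag{13}$$

Take $a_i(x)=|\ell_i^{[n]}(x)|\mathbf 1_{\mathcal G_x}$. Lemma 1 gives $a_i(x)\lesssim\eta+v\lesssim\sqrt{v/L}$ and $\sum_ia_i(x)^2\lesssim v$. Moreover, $a_i(x)\le2|k_{-i}(x,x_i)|$, and $a_i(x)$ vanishes unless $-i$ is regular and $x$ is typical for $-i$. These last two conditions do not involve $x_i$, so Lemma 1 gives $\mathbb E[a_i(x)^2\mid(x_j)_{j\ne i}]\lesssim v/n$. Proposition 1 therefore applies with $\varepsilon=C\sqrt{vL}$.

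By rotation invariance, $\bar f$ is constant. When $[n]$ is regular,

$$
\frac1n\int f\,d\mu=\min_{w'}\Big\|T1-\sum_iw'_ik_{x_i}\Big\|_{\mathcal H}^2\ge\min_{w'}\Big\{\Big(1-\sum_iw'_i\Big)^2+\frac{|w'|^2}2\Big\}=\frac1{2n+1}.
$$

Hence $\bar f\ge1/4$ and $m\le5\bar f$. Now (5) and (13) give $nw_i=\bar f\,(1+O(\sqrt{vL}))$ for all $i$, with probability at least $1-1/n$. $\square$

### 4.5 Proof of the lower bounds

*Proof of Theorem 3, part 1.* We use the classical fact that a positive rule cannot have a large gap between nodes. Let $F\ge0$ be a Jackson kernel whose degree is of order $d$ and at most $(d-3)/2$. It satisfies $\int(1-\cos t)F\lesssim d^{-2}\int F$. For $t_0=C/d$, the function $(\cos t-\cos t_0)F(t)$ lies in $V$, has positive integral, and is nonpositive outside $[-t_0,t_0]$.

By translation, a nonnegative exact rule has a node in every arc of length $2t_0$. There are order $d$ disjoint arcs of this length. If $n\le cd\log d$, the coupon collector bound shows that one of them is empty with probability tending to one. $\square$

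*Proof of Theorem 3, parts 2 and 3.* We build a small system with a biased inverse Gram matrix, and then add up the biases of $J$ copies at a single point. Put $\sigma=1$ for part 2 and $\sigma=2$ for part 3.

**One block.** Define a random vector $y\in\mathbb R^r$, with $y_1=1$ and $\mathbb Eyy^\top=I$, as follows.

- For $\sigma=1$, let $r=2$. The coordinate $y_2$ equals $2$ with probability $1/5$ and $-1/2$ otherwise.
- For $\sigma=2$, let $r=5$. The vector $(y_2,\dots,y_5)\in\{\pm1\}^4$ has density $1+\frac12(1+y_2)y_3y_4y_5$ with respect to the uniform law.

Let $\hat G=I+E$ be the average of $N$ independent copies of $yy^\top$. Let $\chi=(\hat G^{-1})_{21}$ if $\|E\|\le1/2$, and $\chi=0$ otherwise. We claim that

$$\mathbb E\chi=\tfrac32N^{-\sigma}+O(N^{-\sigma-1/2}),\qquad\mathbb E\chi^2\lesssim1/N. \tag{14}$$

For each fixed $t$ we have $\mathbb E\|E\|^t=O(N^{-t/2})$, and $\mathbb P(\|E\|>1/2)$ is exponentially small. This gives the second bound. It also lets us replace $\hat G^{-1}$ by $\sum_{t\le2\sigma}(-E)^t$ in the first.

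Put $A=yy^\top-I$. For $\sigma=1$, we have $(\mathbb EE^2)_{21}=\mathbb Ey_2^3/N=3/(2N)$, as claimed.

For $\sigma=2$, every power of $A$ is a fixed linear combination of $yy^\top$ and $I$, so its mean is a multiple of $I$. Thus $\mathbb EE^2$ and $\mathbb EE^3$ are diagonal. The only off-diagonal contribution to $\mathbb EE^4$ is $(N-1)N^{-3}\,\mathbb E[AA'AA']$, where primes denote an independent copy. On expanding this product, every term with fewer than four rank-one factors again has a mean that is a multiple of $I$. Therefore

$$
\big(\mathbb E[AA'AA']\big)_{21}=\mathbb E\big[y_2\langle y,y'\rangle^3y_1'\big]=\sum_{i,j,l}\mathbb E[y_2y_iy_jy_l]\,\mathbb E[y_iy_jy_l].
$$

Only the six orderings of $\{3,4,5\}$ contribute, and each gives $1/4$. This proves (14).

**The space for $M=1$.** Let $X$ consist of the pairs $(j,y)$, with $j\in[J]$, and two further points $\pm$. Put $\eta=1/(2rJ)$. Each point $\pm$ has mass $\eta/2$. The remaining mass is distributed with $j$ uniform and $y$ independent of $j$, with the law above.

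For $\theta=(\theta_1,\dots,\theta_J)\in(\mathbb R^r)^J$, let $\bar\theta\in\mathbb R^r$ be the average of the $\theta_j$. Let $V$ consist of the functions

$$\varphi_\theta(j,y)=\langle\theta_j,y\rangle,\qquad\varphi_\theta(\pm)=\bar\theta_1\pm\gamma\bar\theta_2,\qquad\text{where }\ \gamma^2=\frac{(rJ-1)(1-\eta)}{1-(rJ-1)\eta}\asymp J.$$

Then $1\in V$, $\int\varphi_\theta\,d\mu=\bar\theta_1$, and

$$\|\varphi_\theta\|_2^2=\frac{1-\eta}J\sum_j|\theta_j|^2+\eta\big(\bar\theta_1^2+\gamma^2\bar\theta_2^2\big).$$

Separating $\bar\theta$ from the differences $\theta_j-\bar\theta$ diagonalizes this form. The leverages are

$$|u(\pm)|^2=1+\frac{\gamma^2}{1-\eta+\eta\gamma^2}=rJ,$$

$$|u(j,y)|^2=\frac{(J-1)|y|^2+\sum_{l\ge3}y_l^2}{1-\eta}+1+\frac{y_2^2}{1-\eta+\eta\gamma^2}.$$

Hence $d\asymp J$ and $\Lambda\lesssim\sqrt J$. For $\sigma=2$ the second expression is constant. It must equal $rJ$, because the mean leverage is $\dim V=rJ$. So this model has constant leverage.

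**A negative weight.** Put $\nu=n/J$, and suppose that $C\log J\le\nu\le cJ^{1/(2\sigma)}$. Let $n_j$ be the number of nodes in block $j$, and let $\hat G_j$ be the average of $yy^\top$ over these nodes. By Chernoff bounds, the following hold with probability tending to one:

- $\nu/2\le n_j\le2\nu$ and $\|\hat G_j-I\|\le1/2$ for all $j$;
- both points $\pm$ are sampled, at most $2\eta n$ times in total.

Put $Q=J^{-1}\sum_j(\nu/n_j)\hat G_j^{-1}$, so that $\|Q\|\le4$. Given the counts, the blocks are independent. By (14) and Chebyshev's inequality, outside a further event of probability $O(1/\nu)$,

$$Q_{21}\ge c_0\nu^{-\sigma}-J^{-1/2}, \tag{15}$$

where $c_0>0$ is universal.

The least-squares weights have the form $w_i=\varphi_\theta(x_i)/n$. Let $W_\pm$ be the total weight at $\pm$, and put $W=W_++W_-$ and $W'=W_+-W_-$. With $e_1,e_2$ the coordinate vectors of $\mathbb R^r$, exactness on $V$ says that

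$$\frac{n_j}\nu\hat G_j\theta_j=(1-W)e_1-\gamma W'e_2\quad\text{for all }j.$$

Consequently,

$$\bar\theta=Q\big((1-W)e_1-\gamma W'e_2\big). \tag{16}$$

Suppose that all weights are nonnegative. They sum to one, so $|W'|\le W\le1$. Since $\varphi_\theta(\pm)\ge0$, we have $\gamma|\bar\theta_2|\le\bar\theta_1$ and $W\le4\eta\bar\theta_1$. The first coordinate of (16) gives $\bar\theta_1\le4+16\gamma\eta\bar\theta_1$. For large $J$, this implies $\bar\theta_1\le5$ and $W\lesssim1/J$. The second coordinate now gives

$$Q_{21}(1-W)=\bar\theta_2+\gamma W'Q_{22}\lesssim J^{-1/2}.$$

This contradicts (15) when $c$ is small enough.

**General $M$.** Take the disjoint union of $M$ copies of this space, each of mass $1/M$, and the direct sum of the function spaces. The dimension and all leverages are multiplied by $M$, while $\Lambda$ is unchanged. By Lemma 4, $G$ is invertible with probability tending to one. The least-squares problem decouples across the copies. With probability tending to one, the first copy receives between $n/(2M)$ and $2n/M$ nodes, and the preceding argument applies to it. $\square$

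## 5 Discussion

Our results separate two causes of negative weights. Relative to the size of the mean weight function, fluctuations are small once $n\gg d\log d$, for every bounded feature map. Any further sample requirement comes from bias, which a large Lebesgue constant can concentrate at a few points. Symmetry makes the bias constant, and constant leverage removes its leading nonconstant term.

We have not determined the leading constants, or whether the logarithmic widths of the windows excluded from Theorem 2 are necessary. Our lower bounds are worst-case statements, and particular spaces may need fewer nodes. For example, the dependence on $\varrho$ in Corollary 2 may be far from optimal for algebraic polynomials on an interval.

## Appendix A. Concentration bounds and technical lemmas

**Lemma 2 (Freedman [10]).** *For martingale differences $\xi_i$ and constants $\tau,A,B>0$,*

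$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge\tau,\ \sum_i\mathbb E_{i-1}\xi_i^2\le A,\ \max_i|\xi_i|\le B\Big)\le2\exp\Big(-\frac{\tau^2}{2A+2B\tau}\Big).$$

This form follows by applying Freedman's supermartingale inequality to $\min(\xi_i,B)$ and to $\min(-\xi_i,B)$.

**Lemma 3 (Modified logarithmic Sobolev inequality [4, Chapter 6]).** *Let $W$ be a bounded function of independent variables, and let $W^{(i)}$ result from replacing the $i$th variable by an independent copy. For $\theta>0$,*

$$\operatorname{Ent}(e^{\theta W}):=\mathbb E[\theta We^{\theta W}]-\mathbb Ee^{\theta W}\log\mathbb Ee^{\theta W}\le\theta^2\,\mathbb E\Big[e^{\theta W}\sum_i(W-W^{(i)})_+^2\Big].$$

**Lemma 4 (Dimension-free matrix Bernstein inequality [14]).** *Let $\xi_i$ be at most $n$ i.i.d. vectors in a Hilbert space, with $|\xi_i|^2\le B$. Suppose that $\Sigma_0=\mathbb E\,\xi_i\otimes\xi_i$ satisfies $\|\Sigma_0\|\le A$ and $\operatorname{tr}\Sigma_0\le nA$. Then, with probability at least $1-n^{-40}$,*

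$$\Big\|\sum_i(\xi_i\otimes\xi_i-\Sigma_0)\Big\|\lesssim\sqrt{nABL}+BL.$$

Here each summand has norm at most $B$ and second moment at most $B\Sigma_0$. The bound of [14] depends on the dimension only through a trace, so it passes to Hilbert spaces by finite-dimensional projection.

## Appendix B. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Let $u^0$ be the vector of orthonormal basis functions of $V$. Apply Theorem 1 with the measure $(\mathcal K/d)\,d\mu$, the function $g=\sqrt{d/\mathcal K}$, and the features $u=gu^0$. This model has constant leverage, and $Sg=g$ because $1\in V$. The weights of the rule in the corollary are $g(x_i)w_i$. Since $\sup g/\inf g=\sqrt\varrho$ and $\Lambda\le\sqrt d$, they are positive as soon as

$$\sqrt\varrho\,\Big(\sqrt{dL/n}+d^{5/2}/n^2\Big)\le c.$$

The stated condition implies this inequality. $\square$

*Proof of Corollary 3.* In this proof, constants may depend on $s$, $D$ and the bounds on the density. Put $h=\lambda^{1/(2s)}$ and

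$$\mathfrak a(\varphi,\psi)=\lambda\langle\varphi,\psi\rangle_{\mathcal H}+\int\varphi\psi\,d\mu.$$

The reproducing kernel of $(\mathcal H,\mathfrak a)$ is $\langle u(x),u(y)\rangle$. For bounded $g_0$, the function $Sg_0$ is characterized by $\mathfrak a(Sg_0,\psi)=\int g_0\psi\,d\mu$ for all $\psi\in\mathcal H$. Fourier series give

$$\mathfrak a(\psi,\psi)\asymp\sum_{|\alpha|\le s}h^{2|\alpha|}\|\partial^\alpha\psi\|_2^2,\qquad\|\psi\|_\infty^2\lesssim h^{-D}\mathfrak a(\psi,\psi). \tag{17}$$

Thus we can take $d\asymp h^{-D}$.

The function $\varphi=1-S1$ satisfies $\mathfrak a(\varphi,\varphi)=\lambda\langle1,\varphi\rangle_{\mathcal H}$, so $\mathfrak a(\varphi,\varphi)\lesssim\lambda$. By (17), $\|1-S1\|_\infty^2\lesssim h^{2s-D}$. This is at most $1/4$ when $c'$ is small.

We bound $\Lambda$ by a standard weighted energy estimate. Fix $x_0$ and $0<\delta<1$, and let $\omega$ be the periodization of $(1+\delta^2|x-x_0|^2/h^2)^{-D}$. Then $\omega(x_0)\ge1$ and $|\partial^\alpha\omega^{\pm1}|\lesssim(\delta/h)^{|\alpha|}\omega^{\pm1}$ for $|\alpha|\le s$. The Leibniz rule and (17) give

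$$\mathfrak a(\psi/\omega,\omega\psi)=(1+O(\delta))\,\mathfrak a(\psi,\psi).$$

Fix $\delta$ small enough that the factor on the right is at least $1/2$. For this fixed $\delta$, we have $\|\omega\|_2^2\lesssim h^D$. Given $|g_0|\le1$, take $\psi=\omega Sg_0$. Then

$$\mathfrak a(\psi,\psi)\le2\int g_0\,\omega\psi\,d\mu\lesssim h^{D/2}\,\mathfrak a(\psi,\psi)^{1/2}.$$

By (17), $|Sg_0(x_0)|\le\|\psi\|_\infty\lesssim1$. Hence $\Lambda\lesssim1$, and Corollary 1 applies. $\square$
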